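# The Number of Gradient Directions Needed for Stable Fiber Recovery in Diffusion Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high angular resolution diffusion imaging (HARDI), one set of gradient directions must serve every voxel. This paper determines how large that set has to be in the single-shell spherical deconvolution model. Suppose that a voxel contains at most $k$ fibers, crossing at arbitrary angles, and let $\beta$ be the b-value times the difference between the axial and radial diffusivities. We prove that $k^{3/2}\sqrt{k+\beta}$ uniformly random directions, times a logarithmic factor, allow nonnegative least squares to recover all such voxels with bounded noise amplification. We also prove that no design and no estimator can improve this count by a factor $k^{\epsilon}$, for any fixed $\epsilon>0$. Both bounds extend to recovery up to a prescribed tolerance. The upper bound represents the diffusion signal as the Wigner function of a low-rank matrix. The lower bound uses an analytic Peano curve to build fiber configurations whose signals differ essentially only on a very small set. The same threshold governs Gaussian process priors: above it a random design is within a factor of four of the best common design, and below it every common design can be far worse than per-voxel designs.

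## I. Introduction

Structural connectome analysis starts from an estimate of the fiber orientation distribution function (fODF) in each voxel. In HARDI, the diffusion signal is sampled along $M$ directions on a shell in q-space, and the fODF is commonly obtained by deconvolution under a nonnegativity constraint [2]. The directions are usually spread by electrostatic repulsion [3]. Their number is often chosen so that all spherical harmonics up to a certain degree can be fitted [4]. Since scan time grows with $M$, there is a long-standing interest in using fewer.

Consagra, Venkataraman and Zhang [1] learn a Gaussian process prior for each voxel from historical scans and select directions greedily. They report good connectomes from 15 to 20 directions. They also observe that a design common to all voxels performs almost as well as a separate design for each voxel. Their theorem compares the greedy design with the best design of the same size, and so leaves open a more basic question: **how many directions must a single design contain to serve all voxels, and how much can be saved by optimizing their positions?** We answer this question up to factors of lower order. The answer is in general neither the number of fiber parameters nor the number of spherical harmonics.

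Recovery from few directions has been studied before. Compressed sensing and off-the-grid algorithms have been developed for HARDI in [5], [6]. The general theory of off-the-grid recovery from random samples in [7] assumes that the atoms are well separated, which excludes narrow crossings and fanning. The bounds of [8] for the Radon transform concern sparsity in a wavelet basis. Without separation, $(2k+1)^2$ samples determine $k$ positive sources in the plane [9], [10]. Those results require tensor-product Chebyshev systems, and their stability constants depend on the sources. To our knowledge, neither a uniform stability guarantee of the kind given below nor a matching lower bound was known for spherical deconvolution.

Our contributions are the following.

1. We prove that uniformly random directions and nonnegative least squares recover every voxel with at most $k$ fibers. No separation, minimum volume fraction, historical data or tuning parameter is needed.
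2. We prove a matching lower bound for all designs and all estimators, jointly in the number of fibers, the b-value and the tolerance.
3. We show that the same threshold controls the multi-voxel Bayesian design criterion of [1].

Several of our tools are borrowed. The Wigner function is the expectation of a reflection [11], and positivity can replace a low-rank penalty in quantum tomography [12], [13]. Our growth estimate is of Turán type, as in [14]. Our sampling argument combines matrix multiplicative weights [15] with a decomposition into level sets, as in [16]. Analytic Peano curves go back to [17], and we obtain ours from Dyn'kin's interpolation theorem [18].

Section II presents the model and the results, and Section III discusses their scope. The proofs of the theorems are in the supplemental material that follows.

## II. Methods

### A. Statistical Model and Stability

We give $\mathbb S^2$ its uniform probability measure. We write $|\Omega|$ for the measure of a set and $\|\cdot\|$ for the $\mathbb L^2$ norm. After division by the $b=0$ image and by the known radial attenuation, a fiber with direction $u$ has response

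$$K_u(p)=\exp\{-\beta(p\cdot u)^2\},\qquad \beta=b(d_\parallel-d_\perp).$$

We assume $\beta\ge1$. For a signed measure $\nu$, put $X_\nu=\int K_u\,d\nu(u)$.

A *fiber* is an antipodal pair of points. Let $\mathcal F$ be the set of even probability measures on $\mathbb S^2$, and let $\mathcal F_k$ contain those supported on at most $k$ fibers. For a design $\boldsymbol P=(p_1,\dots,p_M)$, in which repetitions are allowed, we observe

$$S_m=X_f(p_m)+e_m,\qquad m=1,\dots,M.$$

The errors are arbitrary and may include Rician noise and model misfit. We write $\|X\|_{\boldsymbol P}^2=M^{-1}\sum_m X(p_m)^2$, and use the same notation for vectors.

Call $\boldsymbol P$ *$(k,\kappa,\eta)$-stable* if

$$\|X_f-X_g\|\le\max\{\eta,\ \kappa\|X_f-X_g\|_{\boldsymbol P}\}\qquad\text{for all }f,g\in\mathcal F_k. \tag{1}$$

Here $\kappa$ is the noise amplification and $\eta$ is a tolerance. Every reliable method needs this property. If (1) fails for $f$ and $g$, the midpoint of their samples is consistent with both, at error level $\|e\|_{\boldsymbol P}=\frac12\|X_f-X_g\|_{\boldsymbol P}$. Any estimate of the signal then errs by more than $\max\{\eta/2,\kappa\|e\|_{\boldsymbol P}\}$ for one of them.

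For $0\le\eta\le1/(3k\beta)$, define

$$r=\min\{k,\log(1/\eta)\},\qquad L=\sqrt{r(r+\beta)},\qquad N=L\min\{k,L\}, \tag{2}$$

with $r=k$ when $\eta=0$. The number $L$ will turn out to be an effective angular bandwidth. Fitting all harmonics up to that degree takes on the order of $L^2$ directions.

### B. Sparse Sample fODF Estimation

Consider the nonnegative least squares estimator

$$\hat f\in\operatorname*{argmin}_{g\in\mathcal F}\|S-X_g\|_{\boldsymbol P}.$$

This convex program has a solution by weak compactness, and it does not use $k$. Off-the-grid algorithms for programs of this type are discussed in [6].

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0\le\eta\le1/(3k\beta)$ and $0<\delta<1$. Draw*

$$M\ge CN\log^3(2L/\delta)$$

*directions independently and uniformly. With probability at least $1-\delta$,*

$$\|X_f-X_g\|\le\max\{\eta,\ 2\|X_f-X_g\|_{\boldsymbol P}\}\qquad\text{for all }f\in\mathcal F_k,\ g\in\mathcal F. \tag{3}$$

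*On this event, for all $f\in\mathcal F_k$ and all errors $e$,*

$$\|X_{\hat f}-X_f\|\le\max\{\eta,\ 4\|e\|_{\boldsymbol P}\}.$$

*In particular, $\hat f=f$ when $\eta=0$ and $e=0$.*

The competitor $g$ in (3) need not be sparse. The error bound also holds on the whole shell. Hence every error bound for the fODF that follows from $\mathbb L^2$ knowledge of the whole signal also holds for the sparse design. The proof is in Sections S1 and S2.

### C. Optimal q-Space Sampling

#### 1) A lower bound for every design

**Theorem 2.** *For every $\epsilon\in(0,1)$ and $A\ge1$ there is $c>0$ with the following property. Suppose that*

$$0\le\eta\le\beta^{-1}\exp\{-\log^5(3k)\} \tag{4}$$

*and $1\le M\le cNk^{-\epsilon}$. Then there are $f,g\in\mathcal F_k$ whose difference $X=X_f-X_g$ has $\|X\|>\eta$ and satisfies, for every design of size $M$,*

$$\Pr\{\|X\circ O\|_{\boldsymbol P}<(2k)^{-A}\|X\|\}\ge\tfrac12,$$

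*where $O$ is a uniformly random rotation. In particular, no design of size $M$ is $(k,(2k)^A,\eta)$-stable.*

The proof is in Sections S3 and S4. Together, the two theorems determine the necessary budget.

**Corollary 1.** *Under (4), the least size $M^*$ of a $(k,2,\eta)$-stable design satisfies, for every $\epsilon\in(0,1)$,*

$$c_\epsilon\,L\min\{k,L\}^{1-\epsilon}\ \le\ M^*\ \le\ C\,L\min\{k,L\}\log^3(2L).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with $k$ replaced by $\min\{k,\lceil L\rceil\}$. Since $L\ge r$, this replacement preserves $r$, $L$, $N$ and (4). ∎

Thus $M^*=N^{1+o(1)}$ as $N\to\infty$, uniformly in the three parameters. Three cases are worth noting.

- For $\eta=0$, we have $N=k^{3/2}\sqrt{k+\beta}$. The ratio $L^2/N$, which is the saving over a harmonic fit, equals $\sqrt{1+\beta/k}$. When $k\ge\beta$, sparsity therefore saves no power of $k$, although a voxel has only $3k-1$ parameters.
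- For fixed $k$, the budget is of order $\sqrt\beta$ up to logarithms, whereas $L^2$ is of order $\beta$.
- At the largest tolerance allowed in (4), $N$ equals $\min\{k\sqrt\beta,\beta\}$ up to powers of $\log(3k\beta)$.

#### 2) Extension to multiple voxels with priors

In [1], the signal in a voxel has a Gaussian prior with finitely many orthonormal eigenfunctions $\psi_j$ and eigenvalues $\rho_j>0$. The errors are independent $\mathcal N(0,\sigma^2)$. With $\boldsymbol\Psi=(\psi_j(p_m))_{m,j}$, the mean integrated squared error of the conditional mean is

$$\mathcal R(\boldsymbol P)=\operatorname{tr}\big(\operatorname{diag}(\rho_j)^{-1}+\sigma^{-2}\boldsymbol\Psi^\intercal\boldsymbol\Psi\big)^{-1}.$$

A common design minimizes the average of $\mathcal R$ over voxels.

Say that a prior has *order $k$* if its eigenfunctions are signals of even signed measures of mass zero, all supported on the same $2k$ fibers. This covers the covariance of any population whose members share $2k$ fiber directions and differ in their volume fractions. The rank of such a prior is less than $2k$.

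**Corollary 2.** *Take $\eta=0$, so that $N=k^{3/2}\sqrt{k+\beta}$.*

*(a) On the event of Theorem 1, every prior of order $k$ and every $\sigma>0$ satisfy*

$$\mathcal R(\boldsymbol P)\le4\mathcal R_0,\qquad \mathcal R_0:=\sum_j\frac{\rho_j\sigma^2}{\sigma^2+M\rho_j}\le\frac{2k\sigma^2}{M}.$$

*For any design of size $M$, the average of $\mathcal R$ over all rotations of the prior is at least $\mathcal R_0$.*

*(b) For $M$ as in Theorem 2 and any $\sigma>0$, there is a rank-one prior of order $k$ with the following property. Each rotation of it has its own design of size $M$ with $\mathcal R\le\sigma^2/M$. Every common design of size $M$ has average error at least $\frac14(2k)^{2A}\sigma^2/M$ over these rotations.*

*Proof.* (a) For a measure of mass zero on $2k$ fibers, either the positive part or the negative part has at most $k$ fibers. Hence (3) gives $\boldsymbol\Psi^\intercal\boldsymbol\Psi\succeq(M/4)I$. For any design, the rotation average of $\boldsymbol\Psi^\intercal\boldsymbol\Psi$ is $MI$. The last claim follows from convexity of the trace of the inverse.

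(b) Take $\psi=X/\|X\|$ from Theorem 2 and $\rho=(2k)^{2A}\sigma^2/M$. Then $\mathcal R=(\rho^{-1}+M\sigma^{-2}\|\psi\|^2_{\boldsymbol P})^{-1}$. For any common design, this is at least $\rho/2$ for at least half of the rotations. A per-voxel design can repeat one direction at which $|\psi|\ge1$. ∎

## III. Conclusion and Discussion

The number of directions that a common design needs is the bandwidth times the number of fibers, capped by the number of harmonics. Random directions attain it. Optimizing their positions cannot change its exponents.

Corollary 2 also shows when the small gap between common and per-voxel designs reported in [1] can fail. Below the threshold, the gap can exceed any fixed power of $k$. Above it, on a rotation-invariant population of priors of order $k$, no common design improves on random directions by more than a factor of four.

These are statements about growth rates. The constants are not optimized, and they do not prescribe a protocol at clinical b-values. The lower bound concerns specially constructed configurations, so it does not contradict good average performance on real brains. We have also assumed a single known fiber response.

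Three questions remain open: whether the loss $k^\epsilon$ can be replaced by logarithms, whether electrostatic designs satisfy (3) at the same budget, and what the corresponding law is for several shells.

# Supplemental Material

The constants $C,c>0$ may change from line to line. They are absolute in Sections S1 and S2. In Sections S3 and S4 they may depend on $\epsilon$ and $A$, but never on $k$, $\beta$ or $\eta$.

## S1. Two Spectral Estimates

Let $P_l$ be the Legendre polynomials, and put

$$\lambda_l=\tfrac12\int_{-1}^1e^{-\beta t^2}P_l(t)\,dt,\qquad \mu_l(\beta)=\tfrac12\int_{-1}^1e^{\beta(t-1)}P_l(t)\,dt.$$

For a signed measure $\nu$, let $\nu_l(p)=(2l+1)\int P_l(p\cdot u)\,d\nu(u)$. The Funk–Hecke formula gives

$$\|X_\nu\|^2=\sum_l\lambda_l^2\|\nu_l\|^2,\qquad Q_\beta:=\iint e^{\beta(u\cdot v-1)}d\nu(u)\,d\nu(v)=\sum_l\mu_l(\beta)\|\nu_l\|^2. \tag{5}$$

**Lemma 1.** *Let $\beta>0$.*

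*(a) For even $l\ge2$, we have $\lambda_l\ne0$ and $\mu_l(\beta)\le Cl\lambda_l^2$.*

*(b) For all $l$, we have $\mu_l(2\beta)\ge\frac12E_l\,\mu_l(\beta)$, where $E_l=\exp\{l^2/(6(l+\beta))\}$.*

*Proof.* Rodrigues' formula and the substitution $t=1-2s$ give

$$\mu_l(\beta)=\frac{(2\beta)^l}{l!}\int_0^1e^{-2\beta s}s^l(1-s)^l\,ds. \tag{6}$$

(a) Let $l=2j$ and $w(s)=e^{-\beta s}s^j(1-s)^j$. Rodrigues' formula for Jacobi polynomials reads

$$s^{-1/2}P_{2j}(\sqrt s)=\frac{(-1)^j}{j!}\frac{d^j}{ds^j}\big[s^{j-1/2}(1-s)^j\big].$$

Integrating by parts, we obtain

$$\lambda_l=\frac{(-\beta)^j}{2\,j!}\int_0^1ws^{-1/2}ds\ne0,\qquad \frac{\mu_l(\beta)}{\lambda_l^2}=\frac{4^{j+1}}{\binom{2j}{j}}\,\frac{\int w^2}{(\int ws^{-1/2})^2}.$$

The first factor in the last expression is at most $C\sqrt j$.

Let $s_*<1/2$ maximize $w$. On $[s_*(1-\frac1{2\sqrt j}),s_*]$ we have $-(\log w)''\le8j/s_*^2$, and hence $w\ge w(s_*)/e$. Therefore $\int ws^{-1/2}\ge c\,w(s_*)\sqrt{s_*/j}$.

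The function $\log w(s)-j(\log s-s/s_*)$ is concave and is stationary at $s_*$. Thus $w(xs_*)\le w(s_*)(xe^{1-x})^j$, and Stirling's formula gives $\int w^2\le Cw(s_*)^2s_*/\sqrt j$. The second factor is therefore also at most $C\sqrt j$.

(b) Let $\mathbb E$ denote expectation under the density proportional to the integrand of (6). Write (6) for $2\beta$, replace $s$ by $s/2$, and keep only the range $0\le s\le1$. This gives

$$\frac{\mu_l(2\beta)}{\mu_l(\beta)}\ge\frac12\,\mathbb E\Big(\frac{1-s/2}{1-s}\Big)^l\ge\frac12\,\mathbb E(1+s/2)^l\ge\frac12\exp(l\,\mathbb Es/3).$$

Integrating the derivative of $e^{-2\beta s}s^{l+1}(1-s)^{l+1}$ gives $(l+1)\mathbb E(1-2s)=2\beta\,\mathbb E[s(1-s)]\le2\beta\,\mathbb Es$. Hence $\mathbb Es\ge l/(2(l+\beta))$. ∎

## S2. Proof of Theorem 1

Let $f\in\mathcal F_k$, $g\in\mathcal F$, $\nu=g-f$ and $X=X_\nu$, and suppose that $\|X\|>\eta$. The measure $\nu$ is even and has mass zero. Its negative part is supported on at most $2k$ points. Note also that $r\ge1$ and $k\le e^r$. We show that $\|X\|_{\boldsymbol P}\ge\|X\|/2$ on an event that does not depend on $f$ or $g$.

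**Step 1: Lifting to an operator.** Define vectors in $\mathbb L^2(\mathbb S^2)$ by

$$a(u)=\sum_l\mu_l(\beta/2)^{1/2}(2l+1)P_l(u\cdot\ ).$$

They satisfy $\langle a(u),a(v)\rangle=e^{-\beta|u-v|^2/4}$. Let $U_p$ be composition with the reflection $u\mapsto u-2(p\cdot u)p$. This operator is self-adjoint and unitary, and it commutes with the projection $\Pi_l$ onto harmonics of degree $l$. Moreover, $\langle a(u),U_pa(u)\rangle=K_u(p)$.

Put $H_\beta=\int a(u)\otimes a(u)\,d\nu(u)$, and write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. Then

$$X(p)=\operatorname{tr}(U_pH_\beta),\qquad \|H_\beta\|_2^2=Q_\beta.$$

The operator $H_\beta$ has trace zero. It is a positive operator minus one of rank at most $2k$, so it has at most $2k$ negative eigenvalues. Consequently,

$$\|X\|_\infty\le\|H_\beta\|_1\le2\sqrt{2kQ_\beta}. \tag{7}$$

The second inequality also holds with $2\beta$ in place of $\beta$.

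**Step 2: A doubling inequality.** We claim that

$$Q_{2\beta}\le e^{Cr}Q_\beta. \tag{8}$$

If $r=\log(1/\eta)$, this follows from $Q_{2\beta}\le4$ and the bound $\eta^2\le8kQ_\beta$ given by (7).

Otherwise $r=k$. Put $n=2k$, and let $u_1,\dots,u_n$ include the negative atoms of $\nu$. For $y\in\mathbb R^3$, set

$$c_j=\int e^{ij\,y\cdot u}d\nu(u),\qquad m_*=\max_{|j|\le n}|c_j|,\qquad F(z)=\prod_{j=1}^n(z-e^{iy\cdot u_j}).$$

Divide $z^{3n}=q(z)F(z)^2+q_0(z)$, with $\deg q_0<2n$. Expanding $z^{3n}/F^2$ at infinity shows that the absolute values of the coefficients of $q$ sum to at most $\binom{3n}{n}\le8^n$. The corresponding sum for $q_0$ is therefore at most $32^n$.

Now put $z=e^{iy\cdot u}$. Since $F$ vanishes at the negative atoms,

$$\Big|\int z^{-n}qF^2\,d\nu\Big|\le8^n\int|F|^2d\nu\le32^nm_*.$$

The exponents of $z^{-n}q_0$ lie in $[-n,n-1]$. Hence $|c_{2n}|\le2\cdot32^nm_*$.

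Take $y$ to be centered Gaussian with covariance $\beta I/(2n^2)$. Then $\mathbb E|c_j|^2=Q_{\beta j^2/(2n^2)}$, and in particular $\mathbb E|c_{2n}|^2=Q_{2\beta}$. We have $c_0=0$. For $1\le|j|\le n$, comparison of Gaussian densities gives $\mathbb E|c_j|^2\le(2n^2)^{3/2}Q_\beta$. Bounding $m_*^2$ by the sum of the $|c_j|^2$ proves (8).

**Step 3: Reduction to a finite matrix.** Since $L\le r+\beta$, we have $E_l\ge e^{xr/12}$ whenever $x\ge1$ and $l\ge xL$. Take $x$ to be a large absolute constant. By Lemma 1(b) and (8), the terms with $l>xL$ contribute at most half of $Q_\beta$ in (5). Only even $l\ge2$ occur, so Lemma 1(a) gives

$$Q_\beta\le CL\|X\|^2. \tag{9}$$

By the definition of $H_\beta$,

$$\Pi_lH_{2\beta}\Pi_l=\frac{\mu_l(\beta)}{\mu_l(\beta/2)}\,\Pi_lH_\beta\Pi_l.$$

The ratio is at least $E_l/2$, by Lemma 1(b) applied to $\beta/2$. Passing to the diagonal blocks does not increase the trace norm. Thus (7)–(9) give

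$$\sum_{l>D}\|\Pi_lH_\beta\Pi_l\|_1\le2E_D^{-1}\|H_{2\beta}\|_1\le CE_D^{-1}e^{Cr}\sqrt{kL}\,\|X\|.$$

Take $D=\lceil CL\log(2L)\rceil$ with $C$ large, so that the right side is at most $\|X\|/100$.

It follows that $X/\|X\|$ is within $1/100$ in the uniform norm of a member $Y$ of

$$\mathcal Y=\{p\mapsto\operatorname{tr}(U_pH):\ \|H\|_1\le B\},\qquad B=C\sqrt{kL}.$$

Here $H$ ranges over symmetric matrices on the harmonics of degree at most $D$. The members of $\mathcal Y$ are polynomials of degree at most $2D$. It now suffices to prove, with probability at least $1-\delta$, that

$$\|Y\|_{\boldsymbol P}^2\ge0.5\|Y\|^2-0.1\qquad\text{for all }Y\in\mathcal Y. \tag{10}$$

Indeed, $\|Y\|\ge0.99$ then gives $\|Y\|_{\boldsymbol P}\ge0.62$, and so $\|X\|_{\boldsymbol P}\ge\|X\|/2$.

**Step 4: The case $k>L$.** We use the following form of the matrix Chernoff bound [19]. Suppose that $n$ orthonormal functions have squares summing to at most $n$ everywhere. Their empirical Gram matrix is then within $1/2$ of the identity in operator norm, except with probability $2ne^{-cM/n}$.

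The spherical harmonics of degree at most $2D$ satisfy this hypothesis with $n=(2D+1)^2$. Thus (10) holds when $M\ge CL^2\log^3(2L/\delta)$. From now on we assume $k\le L$.

**Step 5: Covering numbers.** For $0<\tau\le B$, the class $\mathcal Y$ has a $\tau$-net $\mathcal N(\tau)$ in the uniform norm with

$$\log|\mathcal N(\tau)|\le CB^2\tau^{-2}\log^2(2D). \tag{11}$$

To see this, let $\mathcal E$ be a geodesic $1/(4D)$-net of $\mathbb S^2$ with at most $CD^2$ points. By Bernstein's inequality, the uniform norm of a polynomial of degree at most $2D$ is at most twice its maximum modulus on $\mathcal E$.

Write $Y(p)=B\operatorname{tr}(V_p\rho)$, where

$$V_p=U_p\oplus(-U_p)\oplus0,\qquad \rho=B^{-1}\big(H_+\oplus H_-\oplus(B-\|H\|_1)\big).$$

The matrix $\rho$ is positive semidefinite, has trace one, and has size $n=2(D+1)^2+1$.

Put $\theta=\tau/(4B)$ and $\rho_G=e^G/\operatorname{tr}e^G$, and start from $G=0$. While some $p\in\mathcal E$ and some sign satisfy $\pm\operatorname{tr}V_p(\rho-\rho_G)>2\theta$, replace $G$ by $G\pm\theta V_p$. The Golden–Thompson inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give

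$$\log\operatorname{tr}e^{G\pm\theta V_p}\le\log\operatorname{tr}e^G\pm\theta\operatorname{tr}(V_p\rho_G)+\theta^2.$$

Each update therefore lowers the potential $\log\operatorname{tr}e^G-\operatorname{tr}(\rho G)$ by at least $\theta^2$. This potential is nonnegative and starts at $\log n$, so there are at most $\theta^{-2}\log n$ updates.

At termination, $B\operatorname{tr}(V_p\rho_G)$ is uniformly within $\tau$ of $Y$. Counting the possible sequences of updates proves (11).

**Step 6: Level sets.** Put $\tau_j=0.1\cdot1.1^j$. Consider the indices $j\ge0$ with $\tau_j\le B$, and let $j_*\le C\log(2L)$ be their number. Set

$$t_j=\log|\mathcal N(\tau_j/20)|+\log(j_*/\delta).$$

Write $|\Omega|_{\boldsymbol P}$ for the fraction of design points in $\Omega$. For a fixed set $\Omega$, exponential Markov's inequality with parameter $1/10$ gives $|\Omega|_{\boldsymbol P}\ge0.9|\Omega|-10t/M$, except with probability $e^{-t}$. Apply this with $t=t_j$ to every set $\{|Y'|>1.05\tau_j\}$ with $Y'\in\mathcal N(\tau_j/20)$. With probability at least $1-\delta$, all $Y\in\mathcal Y$ and all these $j$ satisfy

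$$|\{|Y|>\tau_j\}|_{\boldsymbol P}\ge0.9\,|\{|Y|>\tau_{j+1}\}|-10t_j/M.$$

Multiply by $\tau_j^2-\tau_{j-1}^2$ and sum. Since $|Y|\le B$, this yields

$$\|Y\|_{\boldsymbol P}^2\ge0.9\big(1.1^{-4}\|Y\|^2-0.01\big)-\frac{10}M\sum_j\tau_j^2t_j.$$

By (11), the last sum is at most $CkL\log^3(2L/\delta)$. This proves (10), and hence (3).

Finally, the definition of $\hat f$ gives $\|X_{\hat f}-X_f\|_{\boldsymbol P}\le2\|e\|_{\boldsymbol P}$, which yields the error bound. Exact recovery follows because $\lambda_l\ne0$ for all even $l$. ∎

## S3. Approximating Complex Directions by Real Fibers

A fiber with a complex direction has an oscillating response. We will superpose a two-dimensional family of such responses to obtain a concentrated signal. A Peano curve turns this family into a one-dimensional one, which can be interpolated by almost the minimal number of real fibers.

Let $\mathbb D$ be the unit disc and $\mathbb T$ its boundary. We use the following theorem of Dyn'kin [18].

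> Let $0<\alpha<1$. Let $E\subset\mathbb T$ be closed and *porous*, meaning that every arc $I$ contains a point at distance at least a fixed multiple of the length of $I$ from $E$. Then every $\alpha$-Hölder function on $E$ extends to a function that is holomorphic in $\mathbb D$ and $\alpha$-Hölder on $\overline{\mathbb D}$.

By the open mapping theorem, the extension can be chosen with Hölder norm at most $C_{E,\alpha}$ times that of the data.

**Lemma 2.** *For $0<\alpha<1/2$ and $\epsilon_0>0$, there are $d\in(0,1/2]$ and an $\alpha$-Hölder map $\Phi:\overline{\mathbb D}\to\mathbb C^2$, holomorphic in $\mathbb D$, with the following properties:*

1. *$\Phi(t)$ is real for real $t$.*
2. *$|\Phi_1(t)-t|+|\Phi_2(t)|\le\epsilon_0$ on $\overline{\mathbb D}$.*
3. *$\Phi(\mathbb T)\supset\{(i\tau,\phi):1-d\le\tau\le1,\ 0\le\phi\le d\}$.*

*Proof.* Put $q=2^{-1/\alpha}<1/4$ and

$$E_0=\Big\{\sum_{j\ge1}a_jq^j:\ a_j\in\{0,1,2,3\}\Big\}\subset[0,1).$$

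Points whose digits first differ at position $j$ are at distance at least $q^j(1-4q)/(1-q)$. Sending the two binary digits of each $a_j$ to the two coordinates therefore defines an $\alpha$-Hölder surjection $(h_1,h_2):E_0\to[0,1]^2$.

The set $E_0$ is porous. Indeed, an interval whose middle third meets $E_0$ contains a scaled copy of $E_0$ of comparable length, together with its gaps. Let $E$ be the union of $\{ie^{is}:s\in E_0\}$ and its complex conjugate. Then $E$ is closed and porous.

Take $d=q^m$, so that $dE_0\subset E_0$. At $t=ie^{ids}$, for $s\in E_0$, prescribe the value

$$\varphi(t)=\big(i(1-dh_1(s))-t,\ dh_2(s)\big).$$

Prescribe the conjugate value at $\bar t$. These data have Hölder norm $O(d^{1-\alpha})$. Extend them to $E$ by McShane's theorem, and then to $\overline{\mathbb D}$ by Dyn'kin's theorem. The norm remains $O(d^{1-\alpha})$, since $E$ does not depend on $m$. For large $m$, the map

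$$\Phi(t)=(t,0)+\tfrac12\big(\varphi(t)+\overline{\varphi(\bar t)}\big)$$

has all three properties. ∎

For $z=(\theta,\phi)\in\mathbb C^2$, put $u(z)=(\cos\theta\cos\phi,\cos\theta\sin\phi,\sin\theta)$, and define $K_{u(z)}$ by the same formula as before. Write $u(z)=x+iy$. Then $|x|^2=1+|y|^2$ and $|K_{u(z)}(p)|\le e^{\beta|y|^2}e^{-\beta(p\cdot x)^2}$. The normalized response therefore satisfies

$$\widetilde K_z:=e^{-\beta|y|^2}K_{u(z)},\qquad \|\widetilde K_z\|\le\beta^{-1/4}. \tag{12}$$

**Lemma 3.** *For $\epsilon\in(0,1)$ there are $d\in(0,1/2]$ and $n_0$ with the following property. Let $\beta\ge1$ and $n\ge n_0$, and let $s\ge3\log n$ be an integer. Put $\Lambda=\operatorname{arsinh}\sqrt{n/\beta}$ and*

$$\Sigma=\{(i\tau,\phi):(1-d)\Lambda\le\tau\le\Lambda,\ 0\le\phi\le d\Lambda\}.$$

*There is a set $Z\subset\mathbb S^2$ of at most $s^3n^{1+\epsilon}$ points such that every $z\in\Sigma$ admits complex coefficients $c_u$ with*

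$$\Big\|\widetilde K_z-\sum_{u\in Z}c_uK_u\Big\|\le n^2e^{-s/2}\beta^{-1/4},\qquad \sum_{u\in Z}|c_u|\le\exp(sn^{1+\epsilon}).$$

*Proof.* Choose $\alpha<1/2$ and $\epsilon_0>0$ with $\frac12+2\epsilon_0\le\alpha(1+\frac\epsilon2)$. Take $\Phi$ and $d$ from Lemma 2, and let $C_\Phi$ be the Hölder constant of $\Phi$. Put

$$\Delta=n^{-1-\epsilon/2},\qquad \varrho=2C_\Phi\Delta^\alpha.$$

For large $n$ we have $\varrho\le\epsilon_0$ and $\Delta\le1/2$. On the polydisc $|t|<1$, $|w_1|,|w_2|<\varrho$, define

$$u(t,w)=u\big(\Lambda(\Phi(t)+w)\big),\qquad y(t,w)=\operatorname{Im}u(t,w).$$

Fix a target $z=\Lambda\Phi(\zeta)\in\Sigma$, with $|\zeta|=1$. Set $t_0=(1-\Delta)\zeta$ and $w_0=\Phi(\zeta)-\Phi(t_0)$. Both coordinates of $w_0$ have modulus at most $\varrho/2$, and $u_0:=u(t_0,w_0)=u(z)$. Write $y_0=\operatorname{Im}u_0$.

*A holomorphic normalization.* All arguments of $u$ lie in the convex set $|\operatorname{Im}\theta|+|\operatorname{Im}\phi|\le(1+3\epsilon_0)\Lambda$. On this set, $u$ has Lipschitz constant at most $Ce^{(1+3\epsilon_0)\Lambda}$.

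With $h=\sqrt{n/\beta}$, we have $e^\Lambda\le1+2h\le3\sqrt n$ and $\Lambda e^\Lambda\le Ch\log(3n)$. Hence

$$\sqrt\beta\,\Lambda e^{(1+3\epsilon_0)\Lambda}\le Cn^{1/2+2\epsilon_0}\le C\Delta^{-\alpha}.$$

It follows that

$$\beta|u(t,w)-u_0|^2\le C\big(1+|t-\zeta|/\Delta\big)^{2\alpha}\le\operatorname{Re}\varphi(t),\qquad \varphi(t):=C'\Big(\frac{1+\Delta-t\bar\zeta}{\Delta}\Big)^{2\alpha},$$

for a large constant $C'$. In the last inequality, $1+\Delta-t\bar\zeta$ has positive real part and modulus at least $\max\{\Delta,|t-\zeta|\}$, and $2\alpha<1$. Note that $\varphi(t_0)=4^\alpha C'$ is a constant.

Define the holomorphic scalar function

$$G(t,w)=\exp\big\{-\beta|y_0|^2+2i\beta\,y_0\cdot(u(t,w)-u_0)-\varphi(t)\big\}.$$

Then

$$\log|G|=-\beta|y|^2+\beta|y-y_0|^2-\operatorname{Re}\varphi\le-\beta|y|^2.$$

In particular $|G|\le1$. By (12), the $\mathbb L^2$-valued holomorphic function $F=G\,K_{u(t,w)}$ has norm at most $\beta^{-1/4}$ throughout the polydisc. Moreover, $F(t_0,w_0)=e^{-\varphi(t_0)}\widetilde K_z$.

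*Interpolation at real nodes.* Consider a Hilbert-valued holomorphic function on $\mathbb D$ of norm at most one. Let $0<\Delta'\le1/2$, and interpolate the function by a polynomial at the nodes $j\Delta'/(4D)$, $j=1,\dots,D$. At a point of modulus at most $1-\Delta'$, Hermite's remainder formula bounds the error by

$$\frac1{\Delta'}\Big(\frac{1-3\Delta'/4}{1-\Delta'/4}\Big)^D\le\frac{e^{-D\Delta'/2}}{\Delta'}.$$

The absolute values of the Lagrange weights at that point sum to at most

$$\frac{(8D/\Delta')^{D-1}}{(D-1)!}\le(8e/\Delta')^D.$$

Apply this rule to $F$ in the variable $t$, with $\Delta'=\Delta$ and $D=\lceil s/\Delta\rceil$. Apply it also in $w_1/\varrho$ and $w_2/\varrho$, with $\Delta'=1/2$ and $D=2s$. Each rule has error at most $\Delta^{-1}e^{-s/2}\le1$, and hence has norm at most $2$ on bounded holomorphic functions. Their tensor product therefore approximates $F(t_0,w_0)$ within $7\Delta^{-1}e^{-s/2}\beta^{-1/4}$.

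The $4s^2\lceil s/\Delta\rceil$ nodes are real and do not depend on $z$. At each of them, $F$ is a multiple, of modulus at most one, of the response of a real direction. Let $Z$ be the set of these directions. The weights have total modulus at most $\exp\{Cs\Delta^{-1}\log n\}$. Multiplying by $e^{\varphi(t_0)}$ and increasing $n_0$ gives the three stated bounds. ∎

## S4. Proof of Theorem 2

**Lemma 4.** *For $\epsilon\in(0,1)$ and $A\ge1$ there is $C$ with the following property. Under (4), there are an even real signed measure $\nu$ on at most $k$ fibers and a set $\Omega\subset\mathbb S^2$ such that*

$$|\Omega|\le\frac{Ck^\epsilon}{N},\qquad \int_{\Omega^c}X_\nu^2\le(2k)^{-A}\|X_\nu\|^2,\qquad \|X_\nu\|>\eta\|\nu\|_{\rm TV}.$$

*Proof.* First suppose that $k\le k_0(\epsilon,A)$. Then $N\le C\sqrt\beta$. Take a single fiber $u$ of mass one, and let $\Omega=\{|p\cdot u|\le T/\sqrt\beta\}$. We have

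$$\|K_u\|^2\ge\tfrac12\beta^{-1/2}>\eta^2,\qquad \int_{\Omega^c}K_u^2\le e^{-2T^2}\beta^{-1/2}.$$

A large constant $T$ suffices. From now on $k$ is large.

**Step 1: Parameters.** Put $\epsilon_1=\epsilon/6$ and

$$s=\lceil(2A+8)\log k\rceil,\qquad n=(r/s^3)^{1/(1+\epsilon_1)},\qquad J=\lfloor k/r\rfloor.$$

By (4), $r\ge\log^5(3k)$. Hence $n/\log k\to\infty$ as $k\to\infty$, uniformly in $\beta$ and $\eta$. Also $n\ge rk^{-2\epsilon_1}$ and $Jn\le k$.

Apply Lemma 3 with $\epsilon_1$, and define

$$\ell=\tanh\Lambda,\qquad \omega=\beta\sinh2\Lambda=2\sqrt{n(n+\beta)},\qquad a=\min\{1,J\ell\},\qquad N_1=\omega^2a.$$

Since $\omega\ell=2n$, we have $\omega a=\min\{\omega,2Jn\}$. Therefore

$$2n\le\omega a\le2k,\qquad Nk^{-4\epsilon_1}\le N_1\le Ck^2\sqrt\beta. \tag{13}$$

**Step 2: A superposition of complex responses.** For $x$ in the rectangle $\mathcal B=[1-d,1-\frac d2]\times[0,\frac d2]$, define $z(x)=(i\tau,\phi)$ by

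$$\beta\sinh(2\tau)(\cos\phi,\sin\phi)=\omega(x_1,ax_2),\qquad \tau>0,\quad 0\le\phi<\pi/2.$$

We have $\sinh2\tau/\sinh2\Lambda\in[1-d,1]$, so convexity of $\sinh$ gives $(1-d)\Lambda\le\tau\le\Lambda$. Also $0\le\phi\le da\le Jd\Lambda$. Thus $z(x)$ lies in the union of $J$ translates of $\Sigma$ in the variable $\phi$.

Fix a smooth probability density $\chi$ supported in the interior of $\mathcal B$, and put

$$W=\int\chi(x)\widetilde K_{z(x)}\,dx.$$

Let $\gamma(x)=\beta\sinh^2\tau/n$. This is the positive solution of

$$(1-\ell^2)\gamma+\ell^2\gamma^2=x_1^2+a^2x_2^2.$$

Hence $1/4\le\gamma\le1$. By the implicit function theorem and compactness, each $x$-derivative of $\gamma$ is bounded uniformly over $(\ell,a)\in[0,1]^2$.

For $p=(p_1,p_2,p_3)\in\mathbb S^2$, put $v=(\omega p_1,\omega ap_2)$. Substituting $u(z)=(\cosh\tau\cos\phi,\cosh\tau\sin\phi,i\sinh\tau)$ gives

$$\begin{aligned}\widetilde K_{z(x)}(p)&=\exp\Big\{-\frac{(v\cdot x)^2}{4n\gamma}-n\gamma(1-p_3^2)-ip_3\,v\cdot x\Big\}\\&=\sqrt{\frac{n\gamma}\pi}\int_{\mathbb R}e^{-n\gamma(1+t^2-2tp_3)}e^{-it\,v\cdot x}\,dt.\end{aligned} \tag{14}$$

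**Step 3: Concentration of $W$.** If $|v|\le1$, then $|v\cdot x|\le1$. In that case (13) also gives $n(1-p_3^2)\le n/(\omega a)^2\le1$. The first line of (14) shows that $\operatorname{Re}W\ge c$ on $\{|v|\le1\}$. This set has measure at least $c/N_1$, so

$$\|\operatorname{Re}W\|^2\ge c/N_1. \tag{15}$$

Next, insert the second line of (14) into the definition of $W$ and integrate by parts $q\ge2$ times in $x$. This gives

$$|W(p)|\le C_q\sqrt n\int_{\mathbb R}e^{-n(1+t^2-2tp_3)/8}(1+|t||v|)^{-q}\,dt.$$

The quantity $1+t^2-2tp_3$ is always at least $(t-p_3)^2$, and it is at least $1/4$ when $|t|\le1/2$. Splitting the integral at $|t|=1/2$ yields

$$|W(p)|\le C_q(1+|v|)^{-q}+C_qe^{-n/40}(1+|v|)^{-1}. \tag{16}$$

For every $T>0$, we have $|\{|v|\le T\}|\le CT^2/N_1$. For $T\le\omega a/2$, this follows by using $(p_1,p_2)$ as coordinates near the two poles. For larger $T$, use $|\{|p_1|\le T/\omega\}|\le T/\omega$. In addition, $\int(1+|v|)^{-2}\le1/\omega\le2k/N_1$.

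Take $T=k^{\epsilon_1}$ and $\Omega=\{|v|\le T\}$. Then $|\Omega|\le Ck^\epsilon/N$ by (13). Summing (16) over dyadic ranges of $|v|$ gives

$$\int_{\Omega^c}|W|^2\le\frac{C_q\,(T^{2-2q}+ke^{-n/20})}{N_1}\le\frac{Ck^{-2A-2}}{N_1}, \tag{17}$$

provided that $q$ is large in terms of $\epsilon$ and $A$, and that $k$ is large.

**Step 4: Passing to real fibers.** A real translation in $\phi$ rotates $\widetilde K_z$ about the third axis. We may therefore use Lemma 3 with the union of $J$ rotated copies of $Z$. This union has at most $Js^3n^{1+\epsilon_1}=Jr\le k$ points.

For a fixed finite set of directions, the functions that admit the approximation in Lemma 3 form a closed convex subset of $\mathbb L^2$. This subset contains every $\widetilde K_{z(x)}$, and hence contains $W$. Take real parts and symmetrize. We obtain an even real measure $\nu$ on at most $k$ fibers with

$$\|X_\nu-\operatorname{Re}W\|\le k^{-A-2}\beta^{-1/4}\le Ck^{-A-1}N_1^{-1/2},\qquad \|\nu\|_{\rm TV}\le e^{r/s^2}\le e^{r/4}.$$

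Together with (15) and (17), this gives

$$\|X_\nu\|^2\ge c/N_1,\qquad \int_{\Omega^c}X_\nu^2\le Ck^{-2A-2}\|X_\nu\|^2\le(2k)^{-A}\|X_\nu\|^2.$$

It remains to compare with $\eta$, and we may assume that $\eta>0$. By (13) and $r\le\log(1/\eta)$,

$$\|X_\nu\|/\|\nu\|_{\rm TV}\ge c\,k^{-1}\beta^{-1/4}\eta^{1/4}.$$

For large $k$, condition (4) makes this greater than $\eta$. ∎

*Proof of Theorem 2.* Apply Lemma 4 with $2A+5$ in place of $A$, and put $\theta=(2k)^{-2A-5}$. Choose $c$ so small that $M|\Omega|\le1/8$.

We first produce a measure of mass zero. The average of $\langle X_\nu,X_\nu\circ O\rangle$ over rotations $O$ is

$$\Big(\int X_\nu\Big)^2\le2(|\Omega|+\theta)\|X_\nu\|^2\le\tfrac12\|X_\nu\|^2.$$

Hence some rotated copy $\nu_1$ of $\nu$ satisfies $\|X_{\nu-\nu_1}\|\ge\|X_\nu\|$.

The positive and negative parts of $\nu-\nu_1$ have equal mass, which is at most $\|\nu\|_{\rm TV}$. Each is supported on at most $k$ fibers. Normalize them to obtain $f,g\in\mathcal F_k$. Then $X=X_f-X_g$ has $\|X\|>\eta$. Let $\Omega'$ be the union of $\Omega$ and its correspondingly rotated copy. We have

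$$M|\Omega'|\le\tfrac14,\qquad \int_{\Omega'^c}X^2\le4\theta\|X\|^2.$$

Now fix any design of size $M$, and let $O$ be a uniformly random rotation. Each $Op_m$ is uniform on $\mathbb S^2$. With probability at least $3/4$, none of these points lies in $\Omega'$. By Markov's inequality, also with probability at least $3/4$,

$$\frac1M\sum_mX(Op_m)^2\,\mathbf 1\{Op_m\notin\Omega'\}\le16\theta\|X\|^2.$$

When both events occur, $\|X\circ O\|^2_{\boldsymbol P}\le16\theta\|X\|^2<(2k)^{-2A}\|X\|^2$. Since $\mathcal F_k$ is invariant under rotations, this also disproves (1) with $\kappa=(2k)^A$. ∎
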